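# Three Gaussians Can Create Exponentially Many Spurious Memories

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bures–Wasserstein dense associative memory stores Gaussian distributions in a log-sum-exp energy and retrieves self-consistent Wasserstein barycenters. We ask how many attractors it can have. In Euclidean space, three stored patterns produce at most four attractors in any dimension. We prove that three stored Gaussians on $\mathbb R^d$ can produce more than $2^{\lfloor d/8\rfloor-1}$ spurious attractors, and never more than $2^{O(d^2)}$. A second construction gives order $d^2$ attractors with inverse-polynomial separations and energy barriers. We also find the exact temperature at which many attractors become possible. If all stored Gaussians lie within distance $M_W$ of a point mass and $2\beta M_W^2<1$, there is a single, globally attracting fixed point, whatever the dimension and conditioning. Arbitrarily close to this threshold, four Gaussians can have exponentially many attractors. The main tool is an encoding of linear programs in the barycenter problem for three Gaussians.

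## 1 Introduction

An associative memory recalls a pattern by descending an energy until it reaches an attractor (Hopfield, 1982; Krotov and Hopfield, 2016; Ramsauer et al., 2021). Besides the intended attractors, the energy may have spurious ones that blend several patterns. Counting these mixture states is a classical part of the theory (Amit et al., 1985).

Tankala and Balasubramanian (2025) introduced a dense associative memory whose patterns are Gaussian distributions, compared in the 2-Wasserstein distance. They call it BW-DAM and study it in small balls around well-separated patterns. They also observe that every fixed point is a Wasserstein barycenter of the patterns, with weights determined by the fixed point itself. The number of solutions of this self-consistency condition is not addressed.

For vectors, the attractors of the log-sum-exp energy are modes of an isotropic Gaussian mixture. They lie in the affine span of the patterns, so their number is bounded in terms of the number of patterns alone. For three patterns the maximum is four (Okahara and Kobayashi, 2026). The barycenters of three Gaussians also form a two-parameter family, which suggests that a similar bound might hold. This leads to the following question:

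> *How many memories can three stored Gaussians create?*

The answer is that the number can be exponential in the dimension. Our **contributions** are as follows.

1. **Exponentially many attractors.** Three Gaussians in dimension $8(n+1)$ can have more than $2^n$ spurious attractors, together with a retrieval state for each pattern. This holds on an open set of triples (Theorem 1).
2. **Upper bounds.** Three Gaussians have at most $2^{O(d^2)}$ attractors. Two Gaussians have at most two, and three with commuting covariances have at most four (Theorem 2).
3. **Well-separated attractors.** An explicit construction gives order $d^2$ spurious attractors, with polynomial condition number and inverse-polynomial distances and energy barriers (Theorem 3).
4. **A sharp temperature threshold.** For $2\beta M_W^2<1$ there is exactly one fixed point. If $1$ is replaced by any larger constant, there can be exponentially many attractors (Theorem 4). Spurious attractors disappear again at low temperature (Theorem 5). Neither condition involves the dimension or the condition number.

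**Notation and definitions.** Let $\mathcal P_2(\mathbb R^d)$ be the probability measures with finite second moment, with the distance $W_2$. Let $\mathcal G_d$ be the set of Gaussians $\mathcal N(m,\Omega)$ with $\Omega\succ0$. Derivatives on $\mathcal G_d$ are taken in the coordinates $(m,\Omega)$, with the Euclidean and Frobenius inner products. For possibly degenerate Gaussians,
$$W_2^2(\mathcal N(\mu,\Sigma),\mathcal N(m,\Omega))=\|\mu-m\|^2+d_B^2(\Sigma,\Omega),$$
where $d_B^2(\Sigma,\Omega)=\operatorname{tr}\big(\Sigma+\Omega-2(\Sigma^{1/2}\Omega\Sigma^{1/2})^{1/2}\big)$. We write $\Delta$ for the open probability simplex in $\mathbb R^N$ and $x_+=\max\{x,0\}$. Derivatives and boundaries in $\Delta$ are relative to its affine span.

## 2 Free Energy on the Weight Simplex

We first recall the model of Tankala and Balasubramanian (2025). Fix patterns $X_i=\mathcal N(\mu_i,\Sigma_i)\in\mathcal G_d$ for $1\le i\le N$, and an inverse temperature $\beta>0$. The energy and the Gibbs weights of $\xi\in\mathcal P_2(\mathbb R^d)$ are
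$$E(\xi)=-\frac1\beta\log\sum_{i}e^{-\beta W_2^2(X_i,\xi)},\qquad w_i(\xi)=\frac{e^{-\beta W_2^2(X_i,\xi)}}{\sum_je^{-\beta W_2^2(X_j,\xi)}}.$$
The optimal map from $\xi=\mathcal N(m,\Omega)\in\mathcal G_d$ to $X_i$ is $T_i(x)=\mu_i+A_i(x-m)$, where $A_i$ is the positive definite solution of $A_i\Omega A_i=\Sigma_i$. The retrieval map pushes $\xi$ forward by $\sum_iw_i(\xi)T_i$:
$$\Phi(\xi)=\mathcal N(m',\tilde A\Omega\tilde A),\qquad m'=\sum_iw_i(\xi)\mu_i,\qquad \tilde A=\sum_iw_i(\xi)A_i .$$

To count fixed points, we treat the weights as free variables, as in the variational view of the EM algorithm (Neal and Hinton, 1998). For $w\in\Delta$, put
$$G(\xi,w)=\sum_iw_iW_2^2(X_i,\xi)+\frac1\beta\sum_iw_i\log w_i .$$
Minimizing over $w$ gives $E(\xi)$, with unique minimizer $w(\xi)$. Minimizing over $\xi$ gives the *free energy*
$$F(w)=V(w)+\frac1\beta\sum_iw_i\log w_i,\qquad V(w)=\min_{\xi\in\mathcal P_2(\mathbb R^d)}\sum_iw_iW_2^2(X_i,\xi).$$
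In particular,
$$E(\xi)\ge F(w(\xi))\quad\text{for all }\xi\in\mathcal P_2(\mathbb R^d).\tag{1}$$
The functions $E$, $V$ and $F$ make sense for arbitrary patterns in $\mathcal P_2(\mathbb R^d)$, including degenerate Gaussians.

Lemma 4 identifies the linearly stable fixed points of $\Phi$ with the nondegenerate local minima of $F$. The geometry therefore enters only through the Fréchet variance $V$. For vectors, $V$ is a quadratic polynomial. For three Gaussians, its second derivative along a line can oscillate exponentially many times.

## 3 Attractors in Bures–Wasserstein Space: Counts and Temperature

### 3.1 Number of Attractors

**Definition 1 (Attractor).** An *attractor* is a fixed point $\xi\in\mathcal G_d$ of $\Phi$ at which the derivative of $\Phi$ has spectral radius less than one. It is a *retrieval state* for $X_i$ if $w_i(\xi)>1/2$. It is *spurious* if $w_i(\xi)<1/2$ for every $i$.

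All Gaussian queries near an attractor converge to it geometrically. An attractor is also a strict local minimum of $E$ on the whole of $\mathcal P_2(\mathbb R^d)$ (Lemma 4).

**Theorem 1 (Exponentially many attractors).** *Let $\beta>0$, $n\ge1$ and $d\ge8(n+1)$. There is a nonempty open set of triples $(X_1,X_2,X_3)\in\mathcal G_d^3$ for which $\Phi$ has*

1. *at least $2^n+1$ spurious attractors, and*
2. *for each $i$, a retrieval state with $w_i>3/4$.*

**Remark 1.** The proof starts from degenerate Gaussians supported on three subspaces at mutual angles of $120^\circ$. Their Fréchet variance contains the squared Bures distance from a matrix to an interval in the semidefinite order. Under magnification, this becomes the squared distance from a line to the semidefinite cone in a weighted Frobenius norm. Widely spaced eigenvalues make the norm rigid on the diagonal and negligible off it, which lets us encode any linear program. We choose a program with $2n+1$ constraints whose value function has $2^n$ linear pieces. Finally, we choose the means to cancel the curvature of the entropy, so that each breakpoint becomes a local minimum.

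The next result shows that three is the smallest number of patterns for which this can happen, and that these three patterns cannot commute.

**Theorem 2 (Upper bounds).** *Let $\beta>0$ and $X_1,\dots,X_N\in\mathcal G_d$.*

1. *If $N=2$, there are at most two attractors.*
2. *If $N=3$ and the covariances commute, there are at most four.*
3. *In general there are at most $3^q(3q+1)^N2^{N(N-1)/2}$, where $q=d+N+(N+1)d(d+1)/2$.*

Part 2 is a consequence of the Euclidean theorem of Okahara and Kobayashi (2026). If $\mathsf M(d)$ denotes the largest number of attractors of three Gaussians on $\mathbb R^d$, Theorems 1 and 2 give
$$2^{\lfloor d/8\rfloor-1}<\mathsf M(d)\le2^{O(d^2)}\qquad(d\ge16).$$

**Remark 2.** The storage theorem of Tankala and Balasubramanian (2025) concerns order $e^{\alpha d}$ patterns, with $\alpha<1/16$. Since $(\log2)/8>1/16$, three patterns can have more attractors than that. This is not a gain in usable capacity. The attractors in Theorem 1 are very close together, and the covariances are very ill-conditioned. Some crowding is unavoidable, because distinct attractors have distinct weight vectors and a triangle contains only $O(\delta^{-2})$ points that are $\delta$-separated.

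A different construction attains this packing order, with all parameters polynomial in the dimension.

**Theorem 3 (Well-separated attractors).** *Let $\beta=1$. There are absolute constants $c,C>0$ with the following property. For every $n\ge1$, there are $X_1,X_2,X_3\in\mathcal G_{6n}$ with $W_2(X_i,\delta_0)\le C$ and covariance eigenvalues in $[cn^{-7},Cn^{-1}]$, having $\binom{n+2}2$ spurious attractors such that*

1. *any two are at $W_2$ distance at least $c/n$, and*
2. *along every continuous path in $\mathcal P_2(\mathbb R^{6n})$ from one to another, the energy rises at least $c/n^3$ above its initial value.*

### 3.2 Temperature Guarantees

Put $M_W=\max_iW_2(X_i,\delta_0)$. For vectors of norm at most $M_W$, the energy is strongly convex when $2\beta M_W^2<1$. Bures–Wasserstein space has unbounded positive curvature, so one might expect the corresponding threshold to deteriorate with the condition number. It does not.

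**Theorem 4 (Sharp high-temperature threshold).** *Let $\beta>0$.*

1. *If $X_1,\dots,X_N\in\mathcal G_d$ and $2\beta M_W^2<1$, then $\Phi$ has exactly one fixed point in $\mathcal G_d$. It is an attractor, and the iterates of every query in $\mathcal G_d$ converge to it.*
2. *For every $\eta>0$, $n\ge1$ and $d\ge8(n+1)$, there are four distinct patterns in $\mathcal G_d$ with $2\beta M_W^2<1+\eta$ and at least $2^n+1$ attractors.*

**Remark 3.** Part 1 uses the fact that sums of independent Gaussians are Gaussian, and uniqueness fails for general distributions. Let $\ell_1,\ell_2,\ell_3\in\mathbb R^2$ be unit vectors at mutual angles of $120^\circ$, and let $X_i=\frac12(\delta_{\ell_i}+\delta_{-\ell_i})$. Identity (7) below, with $Z_i=\pm1$, gives
$$V(w)=1-\tfrac32\|w\|^2+\tfrac12\big(1-2\max_iw_i\big)^2$$
near the center of $\Delta$. Hence $F$ has a negative directional derivative at the center, for every $\beta>0$. By cyclic symmetry, $F$ has at least three global minimizers, and so does $E$.

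At low temperature, a Euclidean bound carries over by comparison.

**Theorem 5 (Low temperature).** *Let $N\ge2$. Every attractor $\xi$ satisfies*
$$W_2^2(X_i,\xi)\le\frac{1-w_i(\xi)}{2\beta\,w_i(\xi)}\qquad(1\le i\le N).$$
*If $\beta\,W_2^2(X_i,X_j)\ge2(N-1)$ for all $i\ne j$, there are no spurious attractors.*

For three patterns, the last condition reads $\beta W_2^2(X_i,X_j)\ge4$. The triples constructed for Theorem 1 have $\beta W_2^2(X_i,X_j)$ close to $3$.

## 4 Conclusion

The number of attractors of BW-DAM is not controlled by the number of stored patterns: three Gaussians with noncommuting covariances can have exponentially many. The threshold for uniqueness at high temperature is nevertheless the Euclidean one, and exponentially many attractors can appear as soon as it is crossed.

Our examples are designed, and we make no claim about random patterns. We have not determined the order of $\log\mathsf M(d)$, which lies between $d$ and $d^2$. We also do not know whether three Gaussians with bounded condition number can have arbitrarily many attractors.

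## A Appendix

### A.1 Related Work

Carreira-Perpiñán and Williams (2003) described an isotropic mixture with three components and four modes. Améndola et al. (2020) bounded the number of nondegenerate modes of Gaussian mixtures using Khovanskii's theorem, and Theorem 2(3) follows their method. For three components with a common covariance, Okuno and Kabata (2026) proved the upper bound eight, and Okahara and Kobayashi (2026) the sharp bound four. The latter work uses the Euclidean version of our free energy, which comes from the interpretation of mean shift as an EM algorithm (Carreira-Perpiñán, 2007). In that literature the Gaussians are kernels on a flat space. Here they are the points of a curved one.

For compactly supported kernels, Hoover et al. (2025) study additional memories at centroids of subsets of the patterns. Balasubramanian and Shi (2026) extend this to Riemannian manifolds, where under convexity assumptions they obtain the sharp bound $2^N-1$, that is, seven for three patterns. Mustafi and Mukherjee (2026) develop a memory for empirical measures based on the Sinkhorn divergence. We know of no earlier global count of the attractors of BW-DAM.

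Several ingredients of our proofs are known. The Gaussian barycenter problem is a semidefinite program (Altschuler et al., 2021). We go in the opposite direction and encode linear programs in it. Minimizing the variance of a sum with given marginals is studied by Knott and Smith (2006) and in the theory of joint mixability (Wang and Wang, 2016). The Bures projection in Lemma 6 is closely related to the convex-order projection of Alfonsi and Jourdain (2025).

The sawtooth function in Lemma 9 is due to Yarotsky (2017), and its description by linear inequalities follows Beach et al. (2020). Related constructions with exponentially many pieces appear in Ben-Tal and Nemirovski (2001) and Mairal and Yu (2012). Our descent and determinant estimates adapt those of Álvarez-Esteban et al. (2016) for fixed weights.

### A.2 Preliminary Results

This section has three parts:

1. We reduce the count of attractors to a count of local minima of $F$ (Lemmas 1–5).
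2. We compute $V$ for a special family of triples, and encode linear programs in the associated second-order problem (Lemmas 6–9).
3. We transfer the encoded function to the free energy (Lemma 10).

The first two lemmas are standard; see Hübner (1992), Bhatia et al. (2019) and Agueh and Carlier (2011). For $B=\operatorname{diag}(b_j)\succ0$ and symmetric $Z$, define
$$Q_B(Z)=\sum_{j,k}\frac{2b_jb_k}{b_j+b_k}Z_{jk}^2 .$$

**Lemma 1.** *The function $d_B^2$ is smooth on pairs of positive definite matrices. The function $\Omega\mapsto d_B^2(\Sigma_i,\Omega)$ has gradient $I-A_i$ and positive definite Hessian. As the symmetric matrices $Z,Z'$ tend to zero,*
$$d_B^2\big(B^{1/2}(I+Z)B^{1/2},\,B^{1/2}(I+Z')B^{1/2}\big)=\tfrac14Q_B(Z-Z')+O(\|Z\|^3+\|Z'\|^3).\tag{2}$$

*Proof.* The matrix square root is smooth on positive definite matrices. Write $(B^2+U)^{1/2}=B+S_1+S_2+O(\|U\|^3)$, with $S_1$ linear and $S_2$ quadratic in $U$. Squaring gives $BS_1+S_1B=U$ and $BS_2+S_2B=-S_1^2$. Hence
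$$\operatorname{tr}(B^2+U)^{1/2}=\operatorname{tr}B+\tfrac12\operatorname{tr}(B^{-1}U)-\frac14\sum_{j,k}\frac{U_{jk}^2}{b_jb_k(b_j+b_k)}+O(\|U\|^3).$$
Applied in an eigenbasis of $\Sigma_i^{1/2}\Omega\Sigma_i^{1/2}$, this gives the claims on the gradient and Hessian. Taking $U=BZB$ gives (2) for $Z'=0$.

The left side of (2) is smooth, nonnegative, and zero when $Z=Z'$. Its Hessian at the origin is thus a positive semidefinite form vanishing on $\{Z=Z'\}$, so it depends only on $Z-Z'$. This proves (2) in general. ∎

**Lemma 2.** *For arbitrary patterns in $\mathcal P_2(\mathbb R^d)$,*
$$V(w)=\min\sum_{i<j}w_iw_j\,\mathbb E\|Y_i-Y_j\|^2=\min\Big\{\sum_iw_i\mathbb E\|Y_i\|^2-\mathbb E\|\bar Y\|^2\Big\},\tag{3}$$
*where the minimum is over couplings with $Y_i\sim X_i$, and $\bar Y=\sum_iw_iY_i$. For an optimal coupling, the law of $\bar Y$ attains the minimum defining $V(w)$. Moreover:*

1. *$V$ is the sum of $\sum_{i<j}w_iw_j\|\mu_i-\mu_j\|^2$ and the Fréchet variance of the centered patterns.*
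2. *For Gaussian patterns, jointly Gaussian couplings suffice, and $V$ is additive over common diagonal blocks of the covariances.*
3. *Moving each pattern by at most $\delta$ in $W_2$ changes $\sqrt{V(w)}$ by at most $\delta$.*

*Proof.* For any square-integrable $Y$,
$$\sum_iw_i\mathbb E\|Y-Y_i\|^2=\mathbb E\|Y-\bar Y\|^2+\sum_iw_i\mathbb E\|\bar Y-Y_i\|^2,\tag{4}$$
and the last sum equals both expressions minimized in (3). Gluing optimal plans from $\xi$ to the $X_i$ gives one inequality in (3). Taking $Y=\bar Y$ gives the other, and the claim about $\bar Y$. Parts 1 and 2 hold because the cost depends only on first and second moments and splits over blocks. Part 3 follows from the triangle inequalities for $W_2$ and for the weighted Euclidean norm. ∎

**Lemma 3.** *For $\xi=\mathcal N(m,\Omega)\in\mathcal G_d$, we have $\nabla E(\xi)=(2(m-m'),\,I-\tilde A)$ and*
$$E(\Phi(\xi))\le E(\xi)-\|m-m'\|^2-\operatorname{tr}\big((I-\tilde A)^2\Omega\big).\tag{5}$$
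*In particular, the fixed points of $\Phi$ in $\mathcal G_d$ are the critical points of $E$.*

*Proof.* The gradient follows from Lemma 1. Apply (4) with $w=w(\xi)$, $Y\sim\xi$ and $Y_i=T_i(Y)$, so that $\bar Y\sim\Phi(\xi)$. This gives
$$E(\xi)=G(\xi,w)\ge G(\Phi(\xi),w)+\mathbb E\|Y-\bar Y\|^2\ge E(\Phi(\xi))+\mathbb E\|Y-\bar Y\|^2,$$
which is (5). At a fixed point, (5) forces $m'=m$ and $\tilde A=I$. The converse is immediate. ∎

We use the following result of Agueh and Carlier (2011, Proposition 3.5 and Theorem 6.1). For patterns in $\mathcal G_d$ and $w\in\Delta$, the minimum defining $V(w)$ is attained at a unique measure $\bar\xi(w)$, and $\bar\xi(w)\in\mathcal G_d$.

**Lemma 4.** *For patterns in $\mathcal G_d$, the function $F$ is smooth. The map $\xi\mapsto w(\xi)$ is a bijection from the fixed points of $\Phi$ in $\mathcal G_d$ to the critical points of $F$, with inverse $\bar\xi$. At a fixed point, $E(\xi)=F(w(\xi))$ and*
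$$\xi\text{ is an attractor}\iff\nabla^2E(\xi)\succ0\iff\nabla^2F(w(\xi))\succ0 .$$
*Every attractor is a strict local minimum of $E$ on $\mathcal P_2(\mathbb R^d)$.*

*Proof.* On $\mathcal G_d\times\Delta$, the Hessian blocks $G_{\xi\xi}$ and $G_{ww}$ are positive definite, the first by Lemma 1. So $\bar\xi(w)$ is the only zero of $\nabla_\xi G(\cdot,w)$, and it is smooth in $w$ by the implicit function theorem. Likewise, $w(\xi)$ is the only zero of $\nabla_wG(\xi,\cdot)$.

Since $E(\xi)=G(\xi,w(\xi))$ and $F(w)=G(\bar\xi(w),w)$, the critical points of both functions correspond to those of $G$. At such a point, $\nabla^2E$ and $\nabla^2F$ are the two Schur complements in $\nabla^2G$. Each is positive definite exactly when $\nabla^2G$ is.

Let $\mathsf H=\nabla^2E(\xi)$ at a fixed point. By Lemma 3,
$$\Phi(m,\Omega)=\big(m-\tfrac12\nabla_mE,\ (I-\nabla_\Omega E)\,\Omega\,(I-\nabla_\Omega E)\big).$$
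Thus $D\Phi(\xi)=I-\mathsf K\mathsf H$, where $\mathsf K(v,S)=(v/2,\,S\Omega+\Omega S)$ is self-adjoint and positive definite. If $\xi$ is an attractor, the eigenvalues of $\mathsf K^{1/2}\mathsf H\mathsf K^{1/2}$ are positive, so $\mathsf H\succ0$.

Conversely, suppose $\mathsf H\succ0$. Near $\xi$, (5) gives $E\circ\Phi\le E-c\|\nabla E\|^2$ for some $c>0$. Expanding to second order in a direction $z$,
$$\langle D\Phi\,z,\mathsf H\,D\Phi\,z\rangle\le\langle z,\mathsf Hz\rangle-2c\|\mathsf Hz\|^2 .$$
So $D\Phi(\xi)$ is a strict contraction in the norm defined by $\mathsf H$.

Finally, let $\xi'\in\mathcal P_2(\mathbb R^d)$ be close to an attractor $\xi$. By (1) and continuity of the weights, $E(\xi')\ge F(w(\xi'))\ge F(w(\xi))=E(\xi)$. Equality forces $w(\xi')=w(\xi)$ and then $\xi'=\bar\xi(w(\xi))=\xi$. ∎

Call a compact set $K\subset\Delta$ a *well* of a continuous function $f$ if its *depth*, $\min_{\partial K}f-\min_Kf$, is positive. A uniform perturbation of $f$ of size $\delta$ changes the depth by at most $2\delta$. The next lemma turns wells into nondegenerate minima. The parameter $\nu$ is nonzero only in the proof of Theorem 4(2).

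**Lemma 5.** *Let $N=3$, $d\ge2$ and $\nu\in\mathbb R$. For fixed positive definite covariances and a dense set of means, all critical points of $F-\nu w_1$ are nondegenerate.*

*Consequently, given a possibly degenerate Gaussian triple and finitely many wells of its function $F-\nu w_1$, there are arbitrarily close triples in $\mathcal G_d^3$ for which $F-\nu w_1$ has a nondegenerate local minimum inside each well.*

*Proof.* Near affinely independent means, the map to the three numbers $D_{ij}=\|\mu_i-\mu_j\|^2$ is open. By Lemma 2, the means enter $F$ only through $\sum_{i<j}D_{ij}w_iw_j$.

The differentials of the three functions $w_iw_j$ have no common nonzero null vector $u$. Indeed, $u_i/w_i+u_j/w_j=0$ for all three pairs forces $u=0$. Hence $(w,D)\mapsto\nabla_w(F-\nu w_1)$ is a submersion. By the parametric form of Sard's theorem, all critical points are nondegenerate for almost every $D$.

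For the second claim, add $\lambda I$ to each covariance, with $\lambda>0$ small, and then perturb the means as above. The wells persist by Lemma 2(3). A minimizer over a well is an interior critical point, and so is a nondegenerate local minimum. ∎

We now introduce the triples used in all our constructions. Fix unit vectors $\ell_1,\ell_2,\ell_3\in\mathbb R^2$ with $\langle\ell_i,\ell_j\rangle=-1/2$ for $i\ne j$.

**Lemma 6.** *Let $S,B\succ0$ be $r\times r$ matrices. Consider the centered Gaussians on $\mathbb R^2\otimes\mathbb R^r$ with covariances*
$$\ell_1\ell_1^\top\otimes S,\qquad\ell_2\ell_2^\top\otimes B,\qquad\ell_3\ell_3^\top\otimes B .$$
*Put $\tau_1=\operatorname{tr}S$ and $\tau_2=\tau_3=\operatorname{tr}B$. Then $V(w)=\sum_i\tau_i(w_i-\frac32w_i^2)+\frac12J(w)$, where*
$$J(w)=\min\big\{d_B^2(w_1^2S,\Gamma):\ (w_2-w_3)^2B\preceq\Gamma\preceq(w_2+w_3)^2B\big\}.\tag{6}$$

*Proof.* A coupling has the form $Y_i=\ell_i\otimes Z_i$, with $Z_1\sim\mathcal N(0,S)$ and $Z_2,Z_3\sim\mathcal N(0,B)$. Since $\mathbb E\|Y_i-Y_j\|^2=\tau_i+\tau_j+\mathbb E\langle Z_i,Z_j\rangle$, formula (3) becomes
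$$V(w)=\sum_i\tau_i\big(w_i-\tfrac32w_i^2\big)+\tfrac12\min\mathbb E\Big\|\sum_iw_iZ_i\Big\|^2.\tag{7}$$
Take a jointly Gaussian coupling, and let $\Gamma$ be the covariance of $U=w_2Z_2+w_3Z_3$. The triangle inequality in $L^2$, applied to each $\langle x,U\rangle$, shows that $\Gamma$ is feasible in (6). Also $\mathbb E\|w_1Z_1+U\|^2\ge d_B^2(w_1^2S,\Gamma)$.

Conversely, for feasible $\Gamma$, the symmetric matrix $K=(\Gamma-(w_2^2+w_3^2)B)/(2w_2w_3)$ satisfies $-B\preceq K\preceq B$. So there is a Gaussian pair $(Z_2,Z_3)$ with cross-covariance $K$, and for this pair $U\sim\mathcal N(0,\Gamma)$. Gluing on an optimal coupling of $-U$ and $w_1Z_1$ attains $d_B^2(w_1^2S,\Gamma)$. ∎

By (2), the second-order version of (6) near the upper constraint is
$$g_{B,C}(t)=\min_{P\succeq0}Q_B(P+C-tI),\qquad t\in\mathbb R .$$
Here $B\succ0$ is diagonal and $C$ is symmetric, both of size $r$. Let $\mathcal C_r$ be the closure, under locally uniform convergence, of the set of functions $g_{B,C}(t)+c_1t+c_0$. These functions are convex. Therefore $\mathcal C_r$ also contains every finite pointwise limit of its members.

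**Lemma 7.** *Let $L$ be a symmetric matrix indexed by $0,\dots,r-1$, and let $R\in\mathbb R$. Then $\mathcal C_r$ contains the function*
$$t\mapsto\min\big\{(P_{00}-R-t)^2+\langle L,P\rangle:\ P\succeq0,\ P_{jj}=1\text{ for }j\ge1\big\}.\tag{8}$$

*Proof.* We may assume $L_{jj}=0$ for $j\ge1$, since these entries contribute a constant. For $M\ge2$, take
$$b_0=1,\qquad b_j=M^{1-4j}\quad(j\ge1),\qquad\Lambda=\operatorname{diag}(M^j)_{0\le j<r}.$$
Put $C=\Lambda\hat C\Lambda$ and substitute $\Lambda P\Lambda$ for $P$. Then
$$g_{B,C}(t)=\min_{P\succeq0}\sum_{j,k}\omega_{jk}\big(P_{jk}+\hat C_{jk}-tM^{-2j}\delta_{jk}\big)^2,\qquad\omega_{jk}=\frac{2b_jb_k}{b_j+b_k}M^{2j+2k}.$$
We have $\omega_{00}=1$ and $\omega_{jj}=M$ for $j\ge1$. For $j>k$,
$$0<\omega_{jk}\le2b_jM^{2j+2k}=2M^{1-2(j-k)}\le2/M .$$
Choose $\hat C_{00}=L_{00}/2-R$, $\hat C_{jj}=-1$ for $j\ge1$, and $\hat C_{jk}=L_{jk}/(2\omega_{jk})$ for $j\ne k$. Up to an affine function of $t$ that does not involve $P$, the objective is
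$$(P_{00}-R-t)^2+\langle L,P\rangle+M\sum_{j\ge1}\big(P_{jj}-1-tM^{-2j}\big)^2+\sum_{j\ne k}\omega_{jk}P_{jk}^2.\tag{9}$$

Fix $t$ and let $M\to\infty$. At a minimizer of (8), the last two sums in (9) are $O(1/M)$. So the upper limit of the minimum of (9) is at most (8).

For $P\succeq0$, every entry is at most $\operatorname{tr}P$ in absolute value. Hence (9) is at least $c(\operatorname{tr}P)^2-c'$, with $c,c'>0$ independent of $M$. Its minimizers therefore stay bounded, and so does the third term of (9) at these minimizers. Every limit point is thus feasible in (8). Dropping the last two sums shows that the lower limit is at least (8). ∎

**Lemma 8.** *Let $\mathcal Z$ be a nonempty intersection of $[-1,1]^m$ with an affine subspace, and let $x,\psi$ be affine functions on $\mathbb R^m$. Then $\mathcal C_{2m+2}$ contains*
$$t\mapsto\min_{z\in\mathcal Z}\big\{(x(z)-t)^2+\psi(z)\big\}.$$

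*Proof.* The feasible matrices in (8) are the Gram matrices of vectors $v,e,p_1,q_1,\dots,p_m,q_m\in\mathbb R^{2m+2}$, where $v$ has index $0$ and the others are unit vectors. Put
$$\zeta_k=\tfrac12(p_k+q_k),\qquad z_k=\langle\zeta_k,e\rangle\in[-1,1].$$
For an affine function $a(z)=a_0+\sum_ka_kz_k$, let $\hat a=a_0e+\sum_ka_k\zeta_k$. Then $\langle\hat a,e\rangle=a(z)$.

Let the affine subspace be the common zero set of finitely many affine functions $a^{(l)}$. For $R,\rho\ge1$, choose $L$ so that
$$\langle L,P\rangle=\langle\hat\psi,e\rangle+\rho\left(\Big\|v-\sqrt R\,e-\frac{\hat x}{2\sqrt R}\Big\|^2+\sum_l\|\hat a^{(l)}\|^2\right).$$
This is possible because the right side is linear in the Gram matrix.

When the bracket vanishes, $z\in\mathcal Z$ and
$$P_{00}-R=x(z)+\frac{\|\hat x\|^2}{4R},$$
where $\|\hat x\|$ is bounded independently of $R$. Every $z\in\mathcal Z$ arises in this way: take $p_k,q_k=z_ke\pm\sqrt{1-z_k^2}\,e'$ for a unit vector $e'\perp e$, and choose $v$ accordingly.

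Let $\rho\to\infty$. By compactness of sublevel sets, (8) increases to the minimum over configurations for which the bracket vanishes. This limit belongs to $\mathcal C_{2m+2}$. Letting $R\to\infty$ proves the lemma. ∎

**Lemma 9.** *For each $n\ge1$, there is $g_n\in\mathcal C_{4n+4}$ such that $g_n(t)\ge t^2/2$, with equality exactly at the points $t_k=k2^{1-n}$, $0\le k\le2^n$.*

*Proof.* Consider the polytope of points $(x_0,\dots,x_n)$ satisfying
$$x_n\ge0,\qquad x_j\le2x_{j-1},\qquad x_j\le2-2x_{j-1}\qquad(1\le j\le n).$$
By downward induction, all coordinates lie in $[0,1]$. So the $2n+1$ slacks of these inequalities lie in $[0,2]$. The slacks determine the point. Subtracting $1$ from each therefore identifies the polytope affinely with a set $\mathcal Z$ as in Lemma 8, with $m=2n+1$.

For $x\in[0,1]$, let $\phi_n(x)$ be the maximum of $\sum_{j=1}^n4^{-j}x_j$ over the polytope subject to $x_0=x$, and put $\phi_0=0$. We claim that $\phi_n$ is the piecewise linear interpolant of $x(1-x)$ at the multiples of $2^{-n}$. With $\operatorname{tent}(x)=\min\{2x,2-2x\}$,
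$$\phi_n(x)=\tfrac14\max_{0\le y\le\operatorname{tent}(x)}\big(y+\phi_{n-1}(y)\big).$$
By induction, $y+\phi_{n-1}(y)$ interpolates the increasing function $2y-y^2$. So the maximum is at $y=\operatorname{tent}(x)$, where $(2y-y^2)/4=x(1-x)$. The tent map sends each grid interval of length $2^{-n}$ affinely onto one of length $2^{1-n}$. This proves the claim.

Thus $\psi_n(x)=x-\phi_n(x)$ interpolates $x^2$. Apply Lemma 8 to the affine functions $x_0$ and $x_0-\sum_{j\ge1}4^{-j}x_j$. It shows that $g_n(t)=\min_{x\in[0,1]}\{(x-t)^2+\psi_n(x)\}$ lies in $\mathcal C_{4n+4}$. Finally,
$$g_n(t)-\frac{t^2}2=\min_{x\in[0,1]}\Big\{\tfrac12(t-2x)^2+\big(\psi_n(x)-x^2\big)\Big\}.$$
The term $\psi_n(x)-x^2$ is nonnegative and vanishes exactly on the grid. ∎

Dilating $\mathbb R^d$ by $\beta^{-1/2}$ carries the dynamics at inverse temperature $1$ to those at $\beta$. In the constructions we therefore take $\beta=1$. We use coordinates $(s,y)$ on $\Delta$ given by
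$$w=\Big(s,\ \frac{1-s}2+y,\ \frac{1-s}2-y\Big).$$
For $D=(D_1,D_2)$ with $0<D_2<4D_1$, there are means with
$$\|\mu_1-\mu_2\|^2=\|\mu_1-\mu_3\|^2=D_1,\qquad\|\mu_2-\mu_3\|^2=D_2 .$$
We say that such means have *shape* $D$. For point masses at these means, $F-\nu w_1$ equals
$$F_{D,\nu}(s,y)=D_1s(1-s)+D_2\Big(\frac{(1-s)^2}4-y^2\Big)+\sum_iw_i\log w_i-\nu s .$$
At $y=0$,
$$\begin{aligned}
\partial_sF_{D,\nu}&=D_1(1-2s)-\tfrac12D_2(1-s)+\log\frac{2s}{1-s}-\nu,\\
\partial_s^2F_{D,\nu}&=-2D_1+\tfrac12D_2+\frac1{s(1-s)},\\
\partial_y^2F_{D,\nu}&=-2D_2+\frac4{1-s}.
\end{aligned}\tag{10}$$
The first two expressions are affine in $D$, with determinant $-1/2$. They both vanish exactly when $D=D^\nu(s)$, where
$$D_2^\nu(s)=4\log\frac{2s}{1-s}-4\nu+\frac2s-\frac2{1-s},\qquad D_1^\nu(s)=\frac{D_2^\nu(s)}4+\frac1{2s(1-s)}.\tag{11}$$
The function $D_2^\nu$ is strictly decreasing, since its derivative is $-2\big(\frac1s-\frac1{1-s}\big)^2$.

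**Lemma 10.** *Let $\beta=1$, $\nu\in\mathbb R$ and $s_0\in(0,1)$. Suppose that $D^*=D^\nu(s_0)$ satisfies*
$$0<D_2^*<\min\{4D_1^*,\ 2/(1-s_0)\}.\tag{12}$$
*For all $n\ge1$, $d\ge8(n+1)$ and $\eta>0$, there is a triple of degenerate Gaussians on $\mathbb R^d$ such that*

1. *the means have a shape within $\eta$ of $D^*$, and $\operatorname{tr}\Sigma_i<\eta$ for each $i$;*
2. *$F-\nu w_1$ has $2^n+1$ disjoint wells within distance $\eta$ of $(s_0,0)$.*

*Proof.* We may take $d=2r$ with $r=4n+4$, and pad with zeros for larger $d$.

*Step 1: the profile.* Put $\delta=2^{-n-1}$. The intervals $I_k=[t_k-\delta,t_k+\delta]$ are disjoint. By Lemma 9 and the definition of $\mathcal C_r$, there are $B$, $C$ and $c\in\mathbb R$ such that
$$f(t)=g_{B,C}(t)-\tfrac12t^2-ct\quad\text{satisfies}\quad f(t_k)<f(t_k\pm\delta)\quad(0\le k\le2^n).\tag{13}$$
Fix these from now on.

*Step 2: the covariances.* Put $\sigma(s)=s^2/(1-s)^2$ and $\gamma=s_0(1-s_0)/2$. For $\theta>0$ and small $\varepsilon>0$, take the covariances of Lemma 6 with the pair of matrices
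$$\frac{\theta}{\sigma(s_0)}B^{1/2}(I+\varepsilon C)B^{1/2}\qquad\text{and}\qquad\theta B .$$
Set $s=s_0-\varepsilon\gamma t$ and $y=\varepsilon u$, with $(t,u)\in[-1,3]\times[-1,1]$. All estimates below are uniform on this rectangle.

We have $\sigma(s)/\sigma(s_0)=1-\varepsilon t+O(\varepsilon^2)$. Substituting $\Gamma=\theta(1-s)^2B^{1/2}(I-\varepsilon P)B^{1/2}$ in (6) gives
$$J=\theta(1-s)^2\min_Pd_B^2\Big(B^{1/2}\big(I+\varepsilon(C-tI)+O(\varepsilon^2)\big)B^{1/2},\ B^{1/2}(I-\varepsilon P)B^{1/2}\Big),$$
where $0\preceq\varepsilon P\preceq\big(1-4y^2/(1-s)^2\big)I$.

The choice $P=0$ shows that this minimum is $O(\varepsilon^2)$. For any covariances, Cauchy–Schwarz applied to an optimal coupling gives
$$\|\Gamma-\Gamma'\|_F\le\big(\sqrt{\operatorname{tr}\Gamma}+\sqrt{\operatorname{tr}\Gamma'}\big)\,d_B(\Gamma,\Gamma').$$
So the minimizing $P$ stays bounded as $\varepsilon\to0$. The minimizer defining $g_{B,C}(t)$ is bounded too, since $Q_B$ is positive definite. For bounded $P$ and small $\varepsilon$, the upper constraint on $\varepsilon P$ holds automatically, and (2) applies uniformly. Therefore
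$$\tfrac12J=a\varepsilon^2g_{B,C}(t)+O(\varepsilon^3),\qquad a=\theta(1-s_0)^2/8.\tag{14}$$

*Step 3: the means.* For means of shape $D$, Lemmas 2 and 6 give
$$F-\nu w_1=\tilde F+\tfrac12J,\qquad\tilde F=F_{D,\nu}+\sum_i\tau_i\big(w_i-\tfrac32w_i^2\big).$$
The function $\tilde F$ is even in $y$, and its third derivatives do not depend on $D$, $\theta$ or $\varepsilon$. By (10), there is a unique $D$ for which
$$\partial_s\tilde F(s_0,0)=ac\varepsilon/\gamma,\qquad\partial_s^2\tilde F(s_0,0)=-a/\gamma^2 .$$
It converges as $\varepsilon\to0$. Since $a$ and the $\tau_i$ are $O(\theta)$, it satisfies $D=D^*+O(\theta)$, uniformly for small $\varepsilon$.

By (10) and (12), we can fix $\theta$ so small that, for all small $\varepsilon$, conclusion 1 holds and $0<D_2<4D_1$, and so that
$$a'=\lim_{\varepsilon\to0}\tfrac12\partial_y^2\tilde F(s_0,0)>0 .$$
Taylor's formula and (14) now give
$$\varepsilon^{-2}\big(F-\nu w_1-\tilde F(s_0,0)\big)\longrightarrow af(t)+a'u^2$$
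uniformly as $\varepsilon\to0$. By (13), the minimum of the limit over $I_k\times[-1,1]$ is strictly smaller than its minimum over the boundary of that rectangle. For small $\varepsilon$, the images of these rectangles in $\Delta$ are the required wells. ∎

### A.3 Proof of Theorem 1

Take $\beta=1$ and $\nu=0$. By (11), $D^0(1/3)=(3,3)$. For this shape, the free energy of point masses is
$$F_*(w)=\tfrac32+\sum_i\big(w_i\log w_i-\tfrac32w_i^2\big).$$
On the segment $w_1=3/4$, we have $w_2,w_3\le1/4$, so $F_*$ is convex and even in $y$. Its minimum on this segment is thus at $y=0$. There, (10) gives $\partial_sF_*=\log6-15/8<0$.

So the minimum of $F_*$ over the closed triangle $\{w_1\ge3/4\}$ is not attained on that segment. It is not attained at a point with a zero coordinate either, since $x\log x$ has slope $-\infty$ at $0$. Hence $F_*$ has a well $K_1\subset\{w_1>3/4\}$. By symmetry, it has wells $K_i\subset\{w_i>3/4\}$ for all three $i$.

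For $s_0$ slightly larger than $1/3$, the shape $D^0(s_0)$ is close to $(3,3)$, and
$$D_2^0(s_0)<3<2/(1-s_0).$$
So (12) holds. Apply Lemma 10 with $s_0$ close to $1/3$ and $\eta$ small. By Lemma 2, the resulting free energy is uniformly close to $F_*$, so $K_1,K_2,K_3$ remain wells. It also has $2^n+1$ disjoint wells in $\{\max_iw_i<1/2\}$.

Lemmas 5 and 4 give a triple in $\mathcal G_d^3$ with an attractor whose weight vector lies in each of these wells. By the implicit function theorem, these finitely many attractors and the strict inequalities on their weights persist for all nearby triples. ∎

### A.4 Proof of Theorem 2

*Part 1.* By (3), $V(s,1-s)=s(1-s)W_2^2(X_1,X_2)$. Thus
$$F''(s)=\frac1{\beta s(1-s)}-2W_2^2(X_1,X_2).$$
The set where this is positive consists of at most two intervals, and each contains at most one critical point. Apply Lemma 4.

*Part 2.* Put $x_i=(\mu_i,\Sigma_i^{1/2})$, viewed as points of a Euclidean space. For commuting covariances, the coupling $Y_i=\mu_i+\Sigma_i^{1/2}Z$ with $Z\sim\mathcal N(0,I)$ is optimal for every pair. Hence $V(w)=\sum_{i<j}w_iw_j\|x_i-x_j\|^2$, and $F$ is the free energy of the vectors $x_i$.

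By the Schur complement argument of Lemma 4, its nondegenerate local minima correspond to distinct local maxima of $x\mapsto\sum_ie^{-\beta\|x-x_i\|^2}$. A mixture of three Gaussian densities with a common covariance has at most four local maxima (Okahara and Kobayashi, 2026, Corollary 2).

*Part 3.* We use the following theorem of Khovanskii (1991). Consider $q$ equations in $x\in\mathbb R^q$ that are polynomials of degrees $k_1,\dots,k_q$ in $x$ and in $N$ exponentials $e^{\langle a_j,x\rangle}$. The number of solutions with invertible Jacobian is at most
$$k_1\cdots k_q\,(1+k_1+\dots+k_q)^N\,2^{N(N-1)/2}.$$

Take as unknowns a vector $m$, symmetric matrices $\Omega,A_1,\dots,A_N$, and scalars $z_1,\dots,z_N$. Impose
$$A_i\Omega A_i=\Sigma_i,\qquad z_i=\|m-\mu_i\|^2+\operatorname{tr}(\Sigma_i+\Omega-2A_i\Omega)\qquad(1\le i\le N),\tag{15}$$
$$\sum_ie^{-\beta z_i}(m-\mu_i)=0,\qquad\sum_ie^{-\beta z_i}(I-A_i)=0.\tag{16}$$
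These are $q$ equations of degree at most three in $q$ unknowns. Each attractor gives a different solution, with $A_i\succ0$ and $z_i=W_2^2(X_i,\xi)$.

At such a solution, the Jacobian of (15) with respect to the variables $(A_i,z_i)$ is invertible. Indeed, it is block triangular, and the operator $S\mapsto S\Omega A_i+A_i\Omega S$ is invertible because $A_i\Omega$ has positive eigenvalues. After these variables are eliminated locally, the left sides of (16) become $e^{-\beta E}(\frac12\nabla_mE,\nabla_\Omega E)$. Their Jacobian in $(m,\Omega)$ is invertible by Lemma 4. So the full Jacobian is invertible, and Khovanskii's bound applies. ∎

### A.5 Proof of Theorem 3

The plan is to make $F$ a sum of three copies of a one-variable function with equally spaced minima.

*Step 1: a function of one variable.* Put $h=1/(10n)$ and $u_k=0.3+kh$ for $0\le k\le n$. Let $\pi_k$ be the affine function that agrees with $\log$ at $u_k$ and $u_k+h/2$. For $0<u\le1/2$, the interpolation error formula gives
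$$\log u-\pi_k(u)=-\vartheta\,(u-u_k)(u-u_k-h/2)\quad\text{for some }\vartheta=\vartheta(k,u)\ge2.\tag{17}$$
Let $\pi=\min_k\pi_k$. By (17), $\pi=\pi_k$ on $[u_k,u_k+h/2]$. Therefore
$$\pi(u)=\pi_0(u)-\sum_{k=1}^n\rho_k(u-x_k)_+,$$
with breakpoints $x_k\in[0.3,0.4]$ and $\rho_k=\pi_{k-1}'-\pi_k'\in(0,20h)$. The slopes satisfy $\pi_0'\le10/3$ and $\pi_n'\ge2.2$.

Let $\varphi$ be a primitive of $\log-\pi$, and let $0\le v\le h/4$. By (17),
$$\varphi'(u_k+v)\ge(\log-\pi_k)(u_k+v)\ge hv/2 .$$
The point $u_k-v$ lies outside every interval $(u_j,u_j+h/2)$, and is at distance at least $h/4$ from every interpolation node other than $u_k$. So (17) gives $(\pi_j-\log)(u_k-v)\ge hv/2$ for all $j$, that is, $\varphi'(u_k-v)\le-hv/2$. Integrating,
$$\varphi(u_k+v)-\varphi(u_k)\ge hv^2/4\qquad(|v|\le h/4).\tag{18}$$

*Step 2: the patterns.* Apply Lemma 6 with $r=1$, $S=\rho(1-x)^2$ and $B=\rho x^2$, where $0<x\le1/2$. Then $J/\rho$ is the squared distance from $(1-x)w_1$ to the interval $[x|w_2-w_3|,\,x(1-w_1)]$. On the region $\mathcal T=\{\max_iw_i\le1/2\}$ we have $|w_2-w_3|\le w_1$, and so
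$$J(w)=\rho(w_1-x)_+^2 .$$
Take the direct sum of the three cyclic relabelings of this triple. It lives in dimension $6$, and its Fréchet variance on $\mathcal T$ is
$$\rho\chi(x)\big(1-\tfrac32\|w\|^2\big)+\frac\rho2\sum_i(w_i-x)_+^2,\qquad\chi(x)=(1-x)^2+2x^2 .$$
Now take the direct sum of these triples over $(\rho,x)=(\rho_k,x_k)$, $1\le k\le n$. Place the means at the vertices of a centered equilateral triangle with squared side
$$D=\pi_0'-3\sum_k\rho_k\chi(x_k).$$
Since $\chi\le0.68$ on $[0.3,0.4]$ and $\sum_k\rho_k\le\pi_0'-2.2$, we have $1\le D\le10/3$. The means contribute $\frac D2(1-\|w\|^2)$ to $V$. Hence, on $\mathcal T$ and up to additive constants,
$$F(w)=\sum_i\Big(w_i\log w_i-\frac{\pi_0'}2w_i^2+\frac12\sum_k\rho_k(w_i-x_k)_+^2\Big)=\sum_i\varphi(w_i).$$
The covariances have trace at most $1$ and eigenvalues at most $20h$.

*Step 3: the attractors.* There are $\binom{n+2}2$ points $(u_{k_1},u_{k_2},u_{k_3})\in\Delta$, one for each solution of $k_1+k_2+k_3=n$. Around each, take the closed sup-norm ball of radius $h/4$ in $\Delta$. These sets lie in $\{\max_iw_i<1/2\}$ and are at least $h/2$ apart. By (18), each is a well of depth at least $h^3/64$.

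Add $\lambda I$ to each covariance. This moves each pattern by at most $\sqrt{6n\lambda}$, while $V$ is bounded by an absolute constant. By Lemma 2(3), taking $\lambda=cn^{-7}$ with $c$ small changes $F$ by at most $h^3/512$. Then perturb the means as in Lemma 5, by an amount small enough that every depth remains at least $h^3/128$. By Lemma 4, a minimizer of the new $F$ over each well gives a spurious attractor.

The attractor with weights $w$ has mean $\sum_iw_i\mu_i$. Before the perturbation,
$$\Big\|\sum_i(w_i-w_i')\mu_i\Big\|^2=\frac D2\|w-w'\|^2\ge\frac{h^2}8$$
for $w,w'$ in different wells. For a small enough perturbation, the attractors are therefore at least $h/4$ apart.

Along a continuous path from one attractor $\xi$ to another, the weight vector must cross the boundary of the well containing $w(\xi)$. At that point, (1) shows that the energy is at least $E(\xi)+h^3/128$. ∎

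### A.6 Proof of Theorem 4

*Part 1.* Put $\tau_i=\operatorname{tr}\Sigma_i$, so that $\|\mu_i\|^2+\tau_i\le M_W^2$. For $w\in(0,\infty)^N$, let
$$H(w)=\max\mathbb E\Big\|\sum_iw_iZ_i\Big\|^2,$$
where the maximum is over couplings with $Z_i\sim\mathcal N(0,\Sigma_i)$. By (3), on $\Delta$,
$$V(w)=\sum_iw_i(\|\mu_i\|^2+\tau_i)-\Big\|\sum_iw_i\mu_i\Big\|^2-H(w).$$
The function $H$ is homogeneous of degree two, so it is smooth by Lemma 4.

The key point is that $H$ is concave as a function of the *squared* weights. Indeed, $\Psi(p)=H(\sqrt{p_1},\dots,\sqrt{p_N})$ is the maximum of $\mathbb E\|\sum_iU_i\|^2$ over couplings with $U_i\sim\mathcal N(0,p_i\Sigma_i)$. Adding independent optimal couplings for $p$ and $p'$ shows that $\Psi(p+p')\ge\Psi(p)+\Psi(p')$. Since $\Psi$ is homogeneous of degree one, it is concave. The chain rule then gives
$$\nabla^2H(w)[u,u]\le\sum_i\frac{\partial_iH(w)}{w_i}u_i^2 .$$

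For a coupling that is optimal at $w$, the quadratic function $w'\mapsto\mathbb E\|\sum_iw_i'Z_i\|^2$ touches $H$ from below at $w$. Hence
$$\partial_iH(w)=2\sum_jw_j\mathbb E\langle Z_i,Z_j\rangle\le2\sum_jw_j\sqrt{\tau_i\tau_j}.$$
For the means, Cauchy–Schwarz gives
$$\Big\|\sum_iu_i\mu_i\Big\|^2\le\Big(\sum_i\frac{u_i^2}{w_i}\|\mu_i\|\Big)\Big(\sum_jw_j\|\mu_j\|\Big).$$
Combining these bounds, for $w\in\Delta$ and $\sum_iu_i=0$,
$$-\nabla^2V(w)[u,u]\le2\sum_{i,j}\frac{u_i^2}{w_i}\,w_j\big(\|\mu_i\|\|\mu_j\|+\sqrt{\tau_i\tau_j}\big)\le2M_W^2\sum_i\frac{u_i^2}{w_i}.$$
Therefore $\nabla^2F(w)[u,u]\ge(\beta^{-1}-2M_W^2)\sum_iu_i^2/w_i$, which is positive for $u\ne0$. By Lemma 4, there is at most one fixed point, and any fixed point is an attractor.

It remains to prove existence and convergence. Let $\Phi(\xi)=\mathcal N(m',\Omega')$. Jensen's inequality gives $\|m'\|^2+\operatorname{tr}\Omega'\le M_W^2$. Concavity of $\log\det$ gives
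$$\log\det\Omega'=2\log\det\tilde A+\log\det\Omega\ge\sum_iw_i(\xi)\log\det(A_i\Omega A_i)\ge\min_i\log\det\Sigma_i .$$
So after one step, every orbit stays in a fixed compact subset of $\mathcal G_d$. The energy is bounded below, so the decrements in (5) tend to zero. Every limit point of the orbit is thus a fixed point. By uniqueness, the orbit converges.

*Part 2.* Take $\beta=1$ and $\nu=\log2$. By (11), $D^\nu(1/2)=(2,0)$. Since $D_2^\nu$ is strictly decreasing, (12) holds for $s_0$ slightly smaller than $1/2$.

Lemmas 10 and 5 give a triple in $\mathcal G_d^3$ for which $F-w_1\log2$ has $2^n+1$ nondegenerate local minima. We can make the traces of the covariances arbitrarily small, and the three squared distances between the means arbitrarily close to $2$, $2$ and $0$. After translating the midpoint of $\mu_1$ and $\mu_2$ to the origin, $M_W^2$ is as close to $1/2$ as we wish.

Now add $X_4=X_1$. Write the weights of $X_1$ and $X_4$ as $sp$ and $s(1-p)$. The Fréchet variance depends on them only through $s$. So the free energy of the four patterns is
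$$\big(F(s,y)-s\log2\big)+s\big(\log2+p\log p+(1-p)\log(1-p)\big).$$
The last bracket has a nondegenerate minimum, of value zero, at $p=1/2$. This free energy therefore has at least $2^n+1$ nondegenerate local minima, and Lemma 4 gives as many attractors. They persist under a small perturbation that makes the four patterns distinct. ∎

### A.7 Proof of Theorem 5

Let $\xi$ be an attractor and $w=w(\xi)$. Take a coupling $(Y_j)$ that is optimal in (3) at $w$. By Lemmas 2 and 4, $\bar Y=\sum_jw_jY_j$ has law $\xi$. The function
$$\hat F(w')=\sum_jw_j'\,\mathbb E\|Y_j\|^2-\mathbb E\Big\|\sum_jw_j'Y_j\Big\|^2+\frac1\beta\sum_jw_j'\log w_j'$$
satisfies $\hat F\ge F$, with equality at $w$. So $w$ is also a local minimum of $\hat F$.

Let $e_i$ be the $i$th vertex of the simplex. The second derivative of $\hat F$ at $w$ in the direction $e_i-w$ is nonnegative, which reads
$$2\,\mathbb E\|Y_i-\bar Y\|^2\le\frac{1-w_i}{\beta w_i}.$$
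This proves the first claim.

Multiplying by $w_i$ and summing gives $V(w)\le(N-1)/(2\beta)$. If $\xi$ is spurious, then $\|w\|^2<1/2$. By (3),
$$V(w)\ge\frac{1-\|w\|^2}2\min_{i\ne j}W_2^2(X_i,X_j).$$
Under the separation hypothesis, the right side exceeds $(N-1)/(2\beta)$, a contradiction. ∎
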